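# Sharp Sampling Rates for Pressure-Robust PINNs for the Oseen Problem in Any Dimension

Claude

*Autonomous unpublished manuscript*

**Abstract.** We determine how accurately the Oseen velocity on $(0,1)^d$, $d\ge2$, can be recovered in $H^1$ from $m$ point values of a force $f=f_0+\nabla\phi$. Here $f_0$ lies in the unit ball of a Besov space $B^s_{pq}$ with $p\ge1$ and $s>1+d/p$, and $\nabla\phi$ has norm at most $\Lambda$. The upper and lower bounds match in both $m$ and $\Lambda$, apart from a logarithm at one critical value of $s$ when $d\ge3$. A consistent PINN (CPINN) loss, with nodes on the edges and squares of nested grids, controls the error up to this rate. In three dimensions, for $p\ge6/5$ and $s>3+3/p$, the rate is $m^{-s/3}$ uniformly in $\Lambda$, so pressure robustness costs nothing in order. No quasi-uniform point set does better than $m^{-(s-1)/3}$ uniformly in $\Lambda$. In two dimensions a loss is unavoidable, and we find its exact size. This improves the two-dimensional pressure-robust estimates of Mishra and Khan and extends them to all dimensions.

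**Key words.** Consistent PINNs; Oseen problem; pressure robustness; optimal recovery; multilevel collocation.

**MSC codes.** 41A25, 65N35, 68T07, 76D07

## 1. Introduction

The stationary Oseen system describes a viscous incompressible fluid transported by a given field. On $\Omega=(0,1)^d$, $d\ge2$, with boundary $\Gamma$, the velocity $u$ and the pressure $P$ satisfy
$$
\mathcal Au+\nabla P=f,\quad \nabla\cdot u=0\ \text{ in }\Omega,\qquad u=g\ \text{ on }\Gamma, \tag{1.1}
$$
where $\mathcal Au:=-\nu\Delta u+(b\cdot\nabla)u+\sigma u$. We take $\nu>0$ constant, $b\in W^{1,\infty}(\Omega)^d$ and $\sigma\in L^\infty(\Omega)$, with $\sigma-\frac12\nabla\cdot b\ge0$. For $f\in H^{-1}$ and $g\in H^{1/2}(\Gamma)$ with $\int_\Gamma g\cdot \mathbf n=0$, there is exactly one solution in $H^1\times L^2_0$ [8].

Adding a gradient to $f$ leaves $u$ unchanged. A method whose velocity error has the same invariance is called pressure-robust [9, 12]. For finite elements, inexact quadrature can destroy this property [6, 11], whereas interpolating the force in an edge element space preserves it [1]. PINNs [14] see the force only at finitely many points, so for them the question is one of sampling.

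Bonito, DeVore, Petrova and Siegel [2] introduced CPINNs for the Poisson equation. Building on sampling results such as [18], they found losses that control the error up to the optimal recovery rate. Later work treats obstacle problems [10] and curved domains [15]. Curl residuals are used computationally for three-dimensional flows in [3].

The closest work is that of Mishra and Khan [13] on (1.1). Their standard estimate [13, Theorem 3.5] has an interior remainder of order $m^{-s/d}\|f\|_{B^s_{pq}}$, which grows linearly with the gradient part of $f$. Their pressure-robust results are for $d=2$. The recovery rate in [13, Theorem 5.2] uses samples of the Helmholtz projection of $f$, a nonlocal quantity. The error bound in [13, Theorem 5.5] uses samples of $\operatorname{curl}f$ on a uniform grid, and for $f\in B^s_{pq}$ its proof gives the order $m^{-(s-1)/2}$ (see Remark 5.2).

### 1.1. Novel contribution

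- **Sharp rates.** Theorem 4.1 gives the optimal velocity error as a function of the number of samples $m$ and the size $\Lambda$ of the gradient force, in every dimension. The lower bound holds even if all derivatives of $f$ are sampled.
- **A loss attaining them.** Theorem 5.1 gives discrete residual control at this rate, with or without a divergence-free architecture.
- **Necessity of the design.** Proposition 4.2 shows that quasi-uniform points are in general suboptimal. It also shows that no pressure-independent convergence is possible for $d/p<s<1+d/p$.
- **The planar logarithm.** Corollary 4.3 closes the logarithmic gap for $d=2$, $p\le1$ in [2, Theorem 3.1] and [13, Theorem 3.2].

For Hölder classes ($p=\infty$) the interior errors compare as follows.

| Case | Upper bound from [13] | Optimal order (Theorem 4.1) |
|---|---|---|
| $d=2$, $s>1$ | $\min\{\Lambda m^{-s/2},\,m^{-(s-1)/2}\}$ | $\min\{\Lambda^{1/(s+1)}m^{-s/2},\,m^{-(s-1)/2}\}$ |
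| $d=3$, $1<s<3$ | $\Lambda m^{-s/3}$ | $\min\{\Lambda^{(3-s)/(3s+3)}m^{-s/3},\,m^{-(s-1)/2}\}$ |
| $d=3$, $s>3$ | $\Lambda m^{-s/3}$ | $m^{-s/3}$ |

The gain comes from the fact that a force is determined, up to a gradient, by its circulations. A circulation is a line integral of $f$ or a surface integral of $\operatorname{curl}f$. It can therefore be computed at a one- or two-dimensional quadrature rate, whatever $d$ is.

### 1.2. Outline of the paper

Section 2 fixes the setting. Section 3 constructs the multilevel sampling scheme. Section 4 gives the recovery rates, and Section 5 the CPINN error bound. The lower bounds are proved in the appendices.

## 2. Function spaces and numerical framework

### 2.1. Function spaces

We use the same symbols for scalar and vector-valued spaces. Put $\operatorname{curl}f=(\partial_if_j-\partial_jf_i)_{i,j}$ and
$$
V=\{w\in H^1_0(\Omega):\nabla\cdot w=0\},\qquad \|f\|_{V^*}=\sup_{0\ne w\in V}\frac{\langle f,w\rangle}{\|\nabla w\|_{L^2}}.
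$$
This seminorm vanishes on gradients and is bounded by a multiple of $\|f\|_{H^{-1}}$.

For $1\le p\le\infty$, $0<q\le\infty$ and $0<t<r$, the seminorm of $B^t_{pq}$ is the $L^q(d\theta/\theta)$ norm of $\theta^{-t}\omega_r(\cdot,\theta)_p$, where $\omega_r$ is the modulus of smoothness of order $r$. We use three standard facts [17]. These spaces on $\Omega$ are restrictions of the Fourier-analytic Besov spaces on $\mathbb R^d$. Differentiation maps $B^{t+1}_{pq}$ to $B^t_{pq}$. For $t>d/p$, the space $B^t_{pq}$ embeds in a Hölder space.

Unless stated otherwise,
$$
\mathcal B=B^s_{pq}(\Omega),\qquad 1\le p\le\infty,\quad 0<q\le\infty,\quad \rho:=s-d/p>1 .
$$
With $1/\gamma=1/2+1/d$ and $p_*=\max\{p,\gamma\}$, define
$$
\alpha=\frac\rho d+\frac1{p_*},\qquad \mu=\frac{\rho-1}2+\frac1p,\qquad \lambda=\rho+\frac1p. \tag{2.1}
$$
Thus $\alpha=s/d-(1/p-1/\gamma)_+$ is the exponent of [2, 13]. We have $\lambda>\alpha$ and $\lambda-\mu=(\rho+1)/2$. For $x\ge1$, let $\vartheta(x)=\sqrt{1+\log x}$ if $(d,p)=(2,1)$, and $\vartheta(x)=1$ otherwise.

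Boundary data are measured in the trace norm $\|\cdot\|_{\rm Tr}$ of $B^{\bar s}_{\bar p\bar q}(\Omega)$, where $0<\bar p\le2$, $0<\bar q\le\infty$ and $\bar s>d/\bar p$. The corresponding exponent is
$$
\beta=\frac{\bar s-1-d/\bar p+d/2}{d-1}.
$$
We fix an integer $r>\max\{s+1,\bar s\}$. Constants in $\lesssim$ and $\asymp$ may depend on $d$, $r$, the Besov indices and the coefficients of $\mathcal A$. They never depend on $\Lambda$ or on the numbers of samples.

### 2.2. Minimization problem

The theoretical pressure-robust loss is the right-hand side of the following standard equivalence.

**Lemma 2.1.** For every $v\in H^1(\Omega)$,
$$
\|u-v\|_{H^1}\asymp\|f-\mathcal Av\|_{V^*}+\|\nabla\cdot v\|_{L^2}+\|g-v\|_{H^{1/2}(\Gamma)}.
$$

*Proof.* The bound $\gtrsim$ follows from continuity of $\mathcal A$, the divergence and the trace.

For the converse, extend the trace of $u-v$ and correct the extension by a bounded right inverse of $\nabla\cdot:H^1_0\to L^2_0$ [8]. This gives a field $z$ with the same trace and divergence as $u-v$ and with $\|z\|_{H^1}\lesssim\|\nabla\cdot v\|_{L^2}+\|g-v\|_{H^{1/2}}$. Then $w=u-v-z\in V$, and
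$$
\nu\|\nabla w\|_{L^2}^2\le\langle\mathcal Aw,w\rangle=\langle f-\mathcal Av,w\rangle-\langle\mathcal Az,w\rangle .
$$
Hence $\|w\|_{H^1}\lesssim\|f-\mathcal Av\|_{V^*}+\|z\|_{H^1}$. ∎

### 2.3. Sampling of data

For $1\le\Lambda<\infty$ let
$$
\|f\|_{(\Lambda)}=\inf_{f=f_0+\nabla\phi}\max\{\|f_0\|_{\mathcal B},\ \Lambda^{-1}\|\nabla\phi\|_{\mathcal B}\}.
$$
For $\Lambda=\infty$ the second entry is dropped and $\phi\in L^2(\Omega)$ is arbitrary. Clearly
$$
\|f\|_{V^*}+\|\operatorname{curl}f\|_{B^{s-1}_{pq}}\lesssim\|f\|_{(\Lambda)},\qquad \|f\|_{\mathcal B}\lesssim\Lambda\|f\|_{(\Lambda)}\quad(\Lambda<\infty). \tag{2.2}
$$

A pair $(f,g)$ is *admissible* if $\|f\|_{(\Lambda)}\le1$, $\|g\|_{\rm Tr}\le1$ and $\int_\Gamma g\cdot\mathbf n=0$. The resulting velocities form the class $\mathcal U_\Lambda$. The *data* are the values of $f$ on a finite set $\mathcal X\subset\overline\Omega$ and of $g$ on a finite set $\mathcal Y\subset\Gamma$. When $\Lambda=\infty$, values of $\operatorname{curl}f$ replace those of $f$.

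We use two boundary results from [2, Theorems 3.2 and 6.4].

**(G1)** For any $\bar m$ points of $\Gamma$ there is a scalar function $\eta$ vanishing at them, with $\|\eta\|_{\rm Tr}\le1$ and $\|\eta\|_{H^{1/2}(\Gamma)}\gtrsim\bar m^{-\beta}$.

**(G2)** If $\{z_i\}_{i=1}^{\bar m}=\Gamma\cap(2^{-k}/r)\mathbb Z^d$, then $\|\eta\|_{H^{1/2}(\Gamma)}\lesssim\|\eta\|^*_\Gamma+\bar m^{-\beta}\|\eta\|_{\rm Tr}$, where
$$
(\|\eta\|_\Gamma^*)^2=\frac1{\bar m}\sum_i|\eta(z_i)|^2+\frac1{\bar m^2}\sum_{i\ne j}\frac{|\eta(z_i)-\eta(z_j)|^2}{|z_i-z_j|^d}.
$$

In (G2), the case $\bar p<2$ reduces to $\bar p=2$ by the Besov embedding, which preserves $\beta$.

## 3. Local polynomial approximation and multilevel interpolation

### 3.1. Estimates on dyadic cubes

Let $\mathcal D_k$ be the set of the $M_k=2^{kd}$ closed dyadic cubes of side $2^{-k}$ in $\overline\Omega$. Let $E(z,Q)$ be the distance in $C(Q)$ from $z$ to the polynomials of total degree less than $r$.

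**Lemma 3.1.** If $d/p<t<r$, then $\|(E(z,Q))_{Q\in\mathcal D_k}\|_{\ell^p}\lesssim2^{-k(t-d/p)}\|z\|_{B^t_{pq}}$.

*Proof.* Whitney's theorem [5] gives polynomials $T_Q$ such that the numbers $\|z-T_Q\|_{L^p(Q)}$, $Q\in\mathcal D_j$, have $\ell^p$ norm $\lesssim\omega_r(z,2^{-j})_p$. Let $\widehat Q$ be the parent of $Q$. By equivalence of norms on polynomials, the numbers $\|T_Q-T_{\widehat Q}\|_{C(Q)}$, $Q\in\mathcal D_j$, have $\ell^p$ norm $\lesssim2^{-j(t-d/p)}\|z\|_{B^t_{pq}}$. For $Q\in\mathcal D_k$, telescoping gives
$$
E(z,Q)\le\sum_{j>k}\ \max_{Q'\in\mathcal D_j,\ Q'\subset Q}\|T_{Q'}-T_{\widehat{Q'}}\|_{C(Q')}.
$$
Take $\ell^p$ norms and sum the geometric series. ∎

Put $\tau=\gamma$ if $d\ge3$, and $\tau=\min\{p,2\}$ if $d=2$. For a sequence $a$ with $O(M_k)$ entries define
$$
|a|_k=\vartheta(M_k)\Big(M_k^{-1}\sum_i|a_i|^\tau\Big)^{1/\tau}.
$$
Since $\tau\le p_*$ and $p\le p_*$, Hölder's inequality gives
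$$
|a|_k\lesssim\vartheta(M_k)M_k^{-1/p_*}\|a\|_{\ell^p}. \tag{3.1}
$$

**Lemma 3.2.** If $|z|\le a_Q$ a.e. on each $Q\in\mathcal D_k$, then $\|z\|_{H^{-1}}\lesssim|a|_k$.

*Proof.* Unless $(d,p)=(2,1)$, this is the embedding $L^\tau\subset H^{-1}$. In the remaining case, use the planar inequality $\|w\|_{L^t}\lesssim\sqrt t\,\|\nabla w\|_{L^2}$ for $w\in H^1_0$ and $t\ge2$. With $t=k+2$ we have $|Q|^{-1/t}\le4$, so
$$
\Big|\int z\cdot w\Big|\le\sum_Qa_Q|Q|^{1-1/t}\|w\|_{L^t}\lesssim\sqrt{k+2}\;M_k^{-1}\sum_Qa_Q\,\|\nabla w\|_{L^2}.\qquad∎
$$

### 3.2. Vector-valued interpolation modulo gradients

Let $h_k=2^{-k}/r$ and $G_k=h_k\mathbb Z^d\cap\overline\Omega$. Let $I_k$ denote interpolation on $G_k$ by continuous functions that have degree at most $r$ in each variable on each cube of $\mathcal D_k$.

Write $\mathcal E_k$ for the set of edges $[x,x+h_k\mathbf e_i]$ of this grid and $\mathcal S_k$ for its set of two-dimensional squares. For an edge $e$ in direction $i$, let $a_e(f)$ be the mean of $f_i$ over $e$. For a square $S$ in directions $i<j$, let $a_S(f)$ be the mean of $(\operatorname{curl}f)_{ij}$ over $S$. Stokes' theorem reads
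$$
\sum_{e\subset\partial S}\pm a_e(f)=h_ka_S(f). \tag{3.2}
$$

We use tensor-product edge elements in the form of [7]. Let $W_k$ be the space of fields whose $i$th component lies in the tensor product of the piecewise polynomials of degree $\le r-1$ in $x_i$ and the continuous piecewise polynomials of degree $\le r$ in the other variables. The pieces are the dyadic intervals of length $2^{-k}$.

A univariate polynomial of degree $\le r-1$ is determined by its means over $r$ adjacent intervals. Hence the functionals $a_e$, $e\in\mathcal E_k$, are unisolvent on $W_k$. The dual basis fields $\varphi_e$ are uniformly bounded, and $\varphi_e$ is supported in the cubes of $\mathcal D_k$ that contain $e$. Set
$$
\Pi_kf=\sum_{e\in\mathcal E_k}a_e(f)\varphi_e,\qquad \Pi_{-1}=0.
$$
Then $W_{k-1}\subset W_k$, and comparing edge means shows that $\Pi_k\nabla\phi=\nabla I_k\phi$.

The operator $\Pi_k$ is local, is bounded in the maximum norm, and reproduces polynomial fields of degree less than $r$. So $|f_0-\Pi_kf_0|\lesssim E(f_0,Q)$ on each $Q\in\mathcal D_k$. Moreover $\nabla\phi-\Pi_k\nabla\phi$ is a gradient. For $f=f_0+\nabla\phi$ with $\phi\in C^1(\overline\Omega)$, Lemmas 3.1 and 3.2 and (3.1) therefore give
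$$
\|f-\Pi_kf\|_{V^*}\lesssim\vartheta(M_k)M_k^{-\alpha}\|f_0\|_{\mathcal B}. \tag{3.3}
$$

The next lemma combines a hierarchical splitting, as in [19], with the classical choice of a gauge along trees.

**Lemma 3.3.** For $e\in\mathcal E_k$, let $Q_e$ be a cube of $\mathcal D_{k-1}$ containing $e$, with $Q_e=\overline\Omega$ if $k=0$. There are linear functionals $c_e$ on $C^1(\overline\Omega)$ such that
$$
\Pi_kf-\Pi_{k-1}f-\sum_{e\in\mathcal E_k}c_e(f)\varphi_e\in\nabla H^1(\Omega) \tag{3.4}
$$
and
$$
c_e(f)=\sum_{e'\in\mathcal E_k,\ e'\subset Q_e}A_{ee'}\,a_{e'}(f)=h_k\sum_{S\in\mathcal S_k,\ S\subset Q_e}B_{eS}\,a_S(f), \tag{3.5}
$$
where $|A_{ee'}|+|B_{eS}|\lesssim1$.

*Proof.* Let $z=\Pi_kf-\Pi_{k-1}f\in W_k$. For $x\in G_k$, let $x^-\in G_{k-1}$ be obtained by rounding each coordinate down; if $k=0$, let $x^-=0$. Let $\xi(x)$ be the line integral of $z$ along the grid path from $x^-$ to $x$ that adjusts the coordinates in the order $1,\dots,d$. Define
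$$
c_e(f)=a_e(z-\nabla I_k\xi).
$$
Since $z-\nabla I_k\xi\in W_k$, (3.4) holds.

The paths to the two endpoints of $e$ lie in $Q_e$. Also, each edge mean of level $k-1$ is the average of two edge means of level $k$. Thus $c_e(f)$ is a linear form in the level-$k$ edge means in $Q_e$. After translation and scaling only finitely many such forms occur. This proves the first formula in (3.5).

Now suppose that a vector of edge values on $Q_e$ has zero circulation around every square. On the grid of a cube, such a vector consists of the difference quotients of a grid function $\phi$. Then $z=\nabla\tilde\phi$ on $Q_e$, where $\tilde\phi=I_k\phi-I_{k-1}\phi$, or $\tilde\phi=I_0\phi-\phi(0)$ if $k=0$. The function $\tilde\phi$ vanishes at all points $x^-$. Hence $\xi=\tilde\phi$ on $G_k\cap Q_e$, and $c_e=0$.

The linear form $c_e$ thus vanishes on the common kernel of the circulations, so it is a linear combination of them. Fix one such combination for each of the finitely many forms and apply (3.2). ∎

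### 3.3. A discrete seminorm

The two formulas in (3.5) give two ways of approximating $c_k(f)=(c_e(f))_{e\in\mathcal E_k}$. Let $n\ge1$, and let $\kappa=1$ for edges and $\kappa=2$ for squares. Take the largest integer $j$ with $2^{\kappa j}\le n$. Divide each edge or square of level $k$ into its $2^{\kappa j}$ cells of level $k+j$, and apply the tensor Gauss rule with $r^\kappa$ nodes on each cell.

Inserting these approximate means in (3.5) defines the *edge rule* and the *square rule*. Either uses $O(M_kn)$ nodes. We denote the result by $c_k^*(f)$.

**Lemma 3.4.** We have
$$
|c_k(f)-c_k^*(f)|_k\lesssim\vartheta(M_k)M_k^{-\alpha}\|f\|_{(\Lambda)}\cdot\begin{cases}\Lambda n^{-\lambda}&\text{for the edge rule }(\Lambda<\infty),\\ n^{-\mu}&\text{for the square rule.}\end{cases}
$$

*Proof.* Let the integrand be $z\in B^t_{pq}$. Each small cell lies in a cube $Q\in\mathcal D_{k+j}$, and the error in its mean is at most $2E(z,Q)$. Each such cube contains a bounded number of cells. By Hölder's inequality and Lemma 3.1, the errors in the level-$k$ means have $\ell^p$ norm
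$$
\lesssim2^{-\kappa j/p}\,2^{-(k+j)(t-d/p)}\|z\|_{B^t_{pq}}.
$$
For edges take $z=f$ and $t=s$. By (2.2) the bound is $\lesssim2^{-k\rho}n^{-\lambda}\Lambda\|f\|_{(\Lambda)}$. For squares take $z=\operatorname{curl}f$ and $t=s-1$. Including the factor $h_k$ from (3.5), the bound is $\lesssim2^{-k\rho}n^{-\mu}\|f\|_{(\Lambda)}$.

The matrices $A$ and $B$ have a bounded number of bounded entries in each row and column. We conclude by (3.1), since $2^{-k\rho}M_k^{-1/p_*}=M_k^{-\alpha}$. ∎

For $m\ge1$ and $1\le\Lambda\le\infty$, define
$$
N=\begin{cases}1,&\mu>\alpha,\\ \min\{m,\Lambda^{2/(\rho+1)}\},&\mu\le\alpha,\end{cases}\qquad
\mathfrak R(m,\Lambda)=\vartheta(m/N)\,m^{-\alpha}N^{\alpha-\mu}. \tag{3.6}
$$
Let $\mathfrak R^+=\mathfrak R$ if $\mu\ne\alpha$, and $\mathfrak R^+=(1+\log N)^{1+\alpha}\,\mathfrak R$ if $\mu=\alpha$.

**Theorem 3.5.** For every $m\ge1$ and $1\le\Lambda\le\infty$ there are an integer $K$ and linear maps $c_0^*,\dots,c_K^*$, depending only on the data of $f$ at $O(m)$ points, such that the seminorm
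$$
\|f\|^*_\Omega:=\sum_{k=0}^K|c_k^*(f)|_k
$$
satisfies
$$
\|f\|_{V^*}\lesssim\|f\|^*_\Omega+\mathfrak R^+(m,\Lambda)\|f\|_{(\Lambda)}. \tag{3.7}
$$
If $\Lambda=\infty$, this seminorm vanishes on gradients. If $\Lambda<\infty$, then $\|\nabla\phi\|^*_\Omega\lesssim\mathfrak R^+(m,\Lambda)\Lambda^{-1}\|\nabla\phi\|_{\mathcal B}$.

*Proof.* For $\Lambda=\infty$ only square rules will be used, so in that case we may replace $f$ by $f_0$. By (3.3), (3.4) and Lemma 3.2,
$$
\|f\|_{V^*}\lesssim\|f\|_\Omega^*+\sum_{k=0}^K|c_k(f)-c_k^*(f)|_k+\vartheta(M_K)M_K^{-\alpha}\|f\|_{(\Lambda)}. \tag{3.8}
$$

For a small fixed $\varepsilon\in(0,1)$, put
$$
t_k=\frac{M_kN}{m},\qquad n_k=\frac N{t_k}\min\{t_k,t_k^{-1}\}^\varepsilon .
$$
The sequence $n_k$ decreases to zero, consecutive terms are comparable, and $n_0\ge1$. Let $K$ be the last index with $n_K\ge1$, so that $n_K\asymp1$. We use $n=n_k$ on level $k$. The total number of nodes is of order at most
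$$
\sum_kM_kn_k=m\sum_k\min\{t_k,t_k^{-1}\}^\varepsilon\lesssim m .
$$

*Case $\mu>\alpha$.* Here $d\ge3$, $N=1$, and $t_k\le1$ for $k\le K$. Use the square rule on every level. By Lemma 3.4, level $k$ contributes at most a constant times
$$
m^{-\alpha}\,t_k^{(1-\varepsilon)\mu-\alpha}\|f\|_{(\Lambda)}.
$$
For small $\varepsilon$ the exponent is positive, so the sum is $\lesssim m^{-\alpha}\|f\|_{(\Lambda)}$. The last term of (3.8) has the same bound because $M_K\asymp m$.

*Case $\mu<\alpha$.* Use the edge rule if $t_k<1$ and the square rule if $t_k\ge1$. A level with $t_k<1$ exists only if $N<m$, and then $\Lambda=N^{\lambda-\mu}$. Note that $\vartheta(M_k)\le\vartheta(m/N)\,\vartheta(\max\{1,t_k\})$. So level $k$ contributes at most a constant times
$$
\mathfrak R\,\|f\|_{(\Lambda)}\cdot\begin{cases}t_k^{(1-\varepsilon)\lambda-\alpha},&t_k<1,\\ \vartheta(t_k)\,t_k^{(1+\varepsilon)\mu-\alpha},&t_k\ge1.\end{cases}
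$$
Since $\mu<\alpha<\lambda$, both series are uniformly bounded for small $\varepsilon$. Also $t_K\asymp N^{1/(1+\varepsilon)}$, so the last term of (3.8) is
$$
\lesssim\mathfrak R\,\vartheta(N)N^{\mu-\alpha/(1+\varepsilon)}\|f\|_{(\Lambda)}\lesssim\mathfrak R\,\|f\|_{(\Lambda)}.
$$

*Case $\mu=\alpha$.* Here $d\ge3$. Use the rules of the previous case, but take $n_k=N/t_k$ when $t_k\ge1$. Then $M_K\asymp m$, and there are $O(1+\log N)$ square levels. Each has $O(m)$ nodes and contributes $O(m^{-\alpha})\|f\|_{(\Lambda)}$. Running this construction with $m/(1+\log N)$ in place of $m$ gives $O(m)$ nodes and the bound $\mathfrak R^+$.

If $\Lambda<\infty$, the data are values of $f$ only. At each node of a square rule, replace $\operatorname{curl}f$ by one-sided difference quotients in $\overline\Omega$ with step $\delta\le1/2$. This multiplies the number of points by at most $d+1$. Since $\rho>1$, we have $\mathcal B\subset C^{1,\theta}(\overline\Omega)$ for some $\theta>0$. The additional error in (3.8) is therefore
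$$
\lesssim\sum_k\vartheta(M_k)h_k\,\Lambda\delta^\theta\|f\|_{(\Lambda)}\lesssim\Lambda\delta^\theta\|f\|_{(\Lambda)}.
$$
Choosing $\delta$ with $\Lambda\delta^\theta\le\mathfrak R$ proves (3.7).

Finally, $c_k(\nabla\phi)=0$ by (3.5). So $\|\nabla\phi\|_\Omega^*$ is the sum of the errors just estimated. It is zero if only square rules with exact curls are used. ∎

## 4. Pressure-robust optimal recovery

### 4.1. Optimal recovery of $u$

Let $R^*(\mathcal U_\Lambda,\mathcal X,\mathcal Y)$ be the infimum, over all maps from the data to $H^1(\Omega)$, of the largest velocity error over admissible pairs. Let $R^*_{m,\bar m}(\mathcal U_\Lambda)$ be its infimum over $|\mathcal X|\le m$ and $|\mathcal Y|\le\bar m$.

**Theorem 4.1.** Let $d\ge2$, $1\le p\le\infty$, $0<q\le\infty$ and $s>1+d/p$. For all $m,\bar m\ge1$ and $1\le\Lambda\le\infty$,
$$
\mathfrak R(m,\Lambda)+\bar m^{-\beta}\lesssim R^*_{m,\bar m}(\mathcal U_\Lambda)\lesssim\mathfrak R^+(m,\Lambda)+\bar m^{-\beta}.
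$$
Explicitly:

- If $\mu>\alpha$, then $R^*_{m,\bar m}(\mathcal U_\Lambda)\asymp m^{-\alpha}+\bar m^{-\beta}$, uniformly in $\Lambda$.
- If $\mu<\alpha$, then
$$
R^*_{m,\bar m}(\mathcal U_\Lambda)\asymp\vartheta(m/N)\min\big\{\Lambda^{2(\alpha-\mu)/(\rho+1)}m^{-\alpha},\ m^{-\mu}\big\}+\bar m^{-\beta}.
$$
- If $\mu=\alpha$, the interior term lies between constant multiples of $m^{-\alpha}$ and $m^{-\alpha}(1+\log N)^{1+\alpha}$.

The lower bound remains valid for smooth forces when all derivatives of $f$ are observed on $\mathcal X$.

*Proof.* Let $D$ be the supremum of $\|u\|_{H^1}$ over admissible pairs with zero data. Such a pair and its negative have the same data. Conversely, the difference of two admissible pairs with the same data is a bounded multiple of an admissible pair with zero data. Hence $R^*(\mathcal U_\Lambda,\mathcal X,\mathcal Y)\asymp D$. Lemma 2.1 with $v=0$ then gives
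$$
R^*(\mathcal U_\Lambda,\mathcal X,\mathcal Y)\asymp\sup\|f\|_{V^*}+\sup\|g\|_{H^{1/2}(\Gamma)}, \tag{4.1}
$$
where both suprema run over admissible pairs with zero data.

For the upper bound, apply Theorem 3.5 with a small fixed multiple of $m$, so that at most $m$ points are used. This changes $\mathfrak R^+$ by a bounded factor. On $\Gamma$, apply (G2) on the finest grid with at most $\bar m$ points. For bounded $m$ or $\bar m$, use instead that the suprema in (4.1) are $O(1)$.

For the boundary lower bound, take $\eta$ from (G1) and a unit vector $a$ orthogonal to $\int_\Gamma\eta\,\mathbf n$. A fixed multiple of $(0,\eta a)$ is admissible and has zero data.

For the interior lower bound, Appendix A constructs, for any $\mathcal X$ with $|\mathcal X|\le m$, a field $f\in C_c^\infty(\Omega)$ that vanishes near $\mathcal X$ and satisfies
$$
\|f\|_{(\Lambda)}\le1,\qquad\|f\|_{V^*}\gtrsim\mathfrak R(m,\Lambda). \tag{4.2}
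$$
Together with (4.1), this completes the proof. ∎

### 4.2. Optimal recovery summary

For $\mu\ne\alpha$, the best interior rate that is independent of the gradient force is $m^{-\min\{\alpha,\mu\}}$. If $d=2$, then $\mu=\alpha-\frac12$. If $d\ge3$ and $p\ge\gamma$, then $\mu>\alpha$ exactly when
$$
s>\frac dp+\frac d{d-2}.
$$

The next two results are proved in Appendix B. The first concerns the choice of points and the hypothesis $\rho>1$.

**Proposition 4.2.** (i) If the $m$ points of $\mathcal X$ have mutual distances at least $c_0m^{-1/d}$, then
$$
R^*(\mathcal U_\Lambda,\mathcal X,\mathcal Y)\gtrsim m^{-s/d}\min\{\Lambda,m^{1/d}\},
$$
with a constant that also depends on $c_0$.

(ii) Let $d/p<s<1+d/p$. For every finite $\mathcal X$ there is a smooth $f$ vanishing near $\mathcal X$, with $\|f\|_{(\infty)}\le1$ and $\|f\|_{V^*}\gtrsim1$.

The second concerns recovery of the force itself. The bounds in [2, 13] leave a factor between $1$ and $\log m$.

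**Corollary 4.3.** Let $d=2$, $0<p\le1$, $0<q\le\infty$ and $s>2/p$. The optimal error of recovering the unit ball of $B^s_{pq}$ in $H^{-1}$ from $m\ge2$ point values has order $m^{-\alpha}\sqrt{\log m}$, where $\alpha=s/2+1-1/p$.

## 5. Pressure-robust CPINNs formulation

### 5.1. Discrete loss functional

Take the seminorm of Theorem 3.5, a boundary grid as in (G2), and a level $l$ with $M_l\asymp m$. For a trial velocity $v\in H^1$ and an auxiliary scalar $\pi\in L^2$, define
$$
\mathcal L^*_\Lambda(v,\pi)=\big(\|f-\mathcal Av-\nabla\pi\|^*_\Omega\big)^2+\frac1{M_l}\sum_{x\in G_l}|\nabla\cdot v(x)|^2+\big(\|g-v\|_\Gamma^*\big)^2 .
$$
The scalar $\pi$ need not approximate the pressure, and $\pi=0$ is allowed. As in [2, 13], the error bound involves a model norm of the trial pair:
$$
\|(v,\pi)\|_{\mathcal U}=\|\mathcal Av+\nabla\pi\|_{(\Lambda)}+\|\nabla\cdot v\|_{B^{s+1}_{pq}}+\|v|_\Gamma\|_{\rm Tr}.
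$$
For a divergence-free architecture, both divergence terms vanish.

The exact pair $(u,P)$ has zero loss and model norm at most $2$. For $\Lambda=\infty$, neither the loss nor the model norm depends on $\pi$, and the loss is unchanged when any gradient is added to $f$.

### 5.2. Discrete residual control

**Theorem 5.1.** Under the hypotheses of Theorem 4.1, let $(u,P)$ solve (1.1) for an admissible pair $(f,g)$. Every $(v,\pi)$ of finite model norm satisfies
$$
\|u-v\|_{H^1}^2\lesssim\mathcal L^*_\Lambda(v,\pi)+\big(1+\|(v,\pi)\|_{\mathcal U}^2\big)\big(\mathfrak R^+(m,\Lambda)+\bar m^{-\beta}\big)^2. \tag{5.1}
$$
If $\widehat P\in L^2_0$ is a trial pressure with $F:=f-\mathcal Av-\nabla\widehat P\in\mathcal B$, then
$$
\|P-\widehat P\|_{L^2}\lesssim\|u-v\|_{H^1}+|(F(x))_{x\in G_l}|_l+\vartheta(m)m^{-\alpha}\|F\|_{\mathcal B}. \tag{5.2}
$$

*Proof.* We estimate the three terms in Lemma 2.1. The first equals $\|f-\mathcal Av-\nabla\pi\|_{V^*}$ and is bounded by (3.7). The third is bounded by (G2).

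For the second, put $z=\nabla\cdot v$. On each $Q\in\mathcal D_l$,
$$
|z|\le|I_lz|+|z-I_lz|\lesssim\max_{G_l\cap Q}|z|+E(z,Q). \tag{5.3}
$$
Lemma 3.1 with $t=s+1$ gives
$$
\|z\|_{L^2}\lesssim\Big(M_l^{-1}\sum_{x\in G_l}|z(x)|^2\Big)^{1/2}+M_l^{-(\rho+1)/d-1/\max\{p,2\}}\|z\|_{B^{s+1}_{pq}}.
$$
The last power of $M_l$ is $O(m^{-\alpha})$, because $1/d+1/\max\{p,2\}\ge1/p_*$. Since $m^{-\alpha}\le\mathfrak R^+$, (5.1) follows.

Applying (5.3) to $F$ and using Lemmas 3.1 and 3.2 gives
$$
\|F\|_{H^{-1}}\lesssim|(F(x))_{x\in G_l}|_l+\vartheta(m)m^{-\alpha}\|F\|_{\mathcal B}. \tag{5.4}
$$
This step needs only $\rho>0$. Finally, $\nabla(P-\widehat P)=F-\mathcal A(u-v)$, and $\|P-\widehat P\|_{L^2}\lesssim\|\nabla(P-\widehat P)\|_{H^{-1}}$ by [8]. This proves (5.2). ∎

**Remark 5.2.** Let $d=2$ and $\Lambda=\infty$, and take the part $f_0$ of the field in (4.2) as the force, with $g=0$. Then $\|f_0\|_{\mathcal B}\lesssim1$, and $\operatorname{curl}f_0$ vanishes on $\mathcal X$. The trial velocity $v=0$ has zero curl loss but error $\gtrsim m^{-(s-1)/2}$.

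So the interior remainder $m^{-s/2}$ in [13, Theorem 5.5] does not follow from a bound on $\|f\|_{\mathcal B}$ alone. Its proof uses a bound on $\|\operatorname{curl}f\|_{\mathcal B}$, which is one more derivative. With that hypothesis, its rate agrees with the case $d=2$, $\Lambda=\infty$ of (5.1), applied with $s+1$ in place of $s$.

## 6. Conclusion

We have found the sampling cost of pressure robustness for the Oseen problem and a CPINN loss that attains it. In dimension $d\ge3$, and above an explicit smoothness threshold, the velocity is recovered at the full rate however large the gradient force is. Below that threshold, and always in the plane, the optimal error grows like a fractional power of $\Lambda$ until it saturates.

The power of the logarithm at $\mu=\alpha$ remains open, as does the sharp dependence on finite $\Lambda$ when $s\le1+d/p$. The results assume exact data, which matters for the difference quotients in Theorem 3.5. They do not address convergence of the optimizer.

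## Appendix A. Proof of the lower bound in Theorem 4.1

For a finite nonempty set $Z$, write $\delta_Z(x)=\operatorname{dist}(x,Z)$. The main step is a field of nonzero mean that avoids $n$ given points at scale $1/n$, while its curl avoids them at the larger scale $1/\sqrt n$.

**Lemma A.1.** Let $Z\subset\Omega$ with $1\le|Z|\le n$. There is a field $\psi\in C_c^\infty(\Omega)$ that vanishes near $Z$, has $\int\psi_1\ge4^{-d}/3$, and satisfies
$$
|\nabla^j\psi|\lesssim(n^{-1}+\delta_Z)^{-j},\qquad|\nabla^j\operatorname{curl}\psi|\lesssim(n^{-1/2}+\delta_Z)^{-j}\qquad(0\le j\le r).
$$
The constants depend only on $d$ and $r$.

*Proof.* **Step 1: one-dimensional transitions.** Let $\ell=\lceil\sqrt n\,\rceil$. Take an interval $I$ and a set $T\subset\mathbb R$ of at most $6\ell$ points. The interior points of $I$ at distance greater than $|I|/(24\ell)$ from $T$ form an open set of measure at least $|I|/2$. This set contains the support of a smooth function with values in $[0,1]$ and integral at least $|I|/4$.

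Let $\Theta_{I,T}$ be the normalized primitive of that function. It rises from $0$ to $1$ inside $I$. Its derivative lies in $[0,4/|I|]$ and vanishes within distance $|I|/(24\ell)$ of $T$.

**Step 2: a bounded field with bounded curl.** Divide $[\frac14,\frac34]$ into intervals $J_1,\dots,J_\ell$ of length $1/(2\ell)$. Let $Z_j$ consist of the points of $Z$ whose first coordinate is at distance less than $1/(2\ell)$ from $J_j$. Then $\sum_j|Z_j|\le3\ell^2$, so at least $\ell/2$ indices satisfy $|Z_j|\le6\ell$. Call these indices good.

For good $j$, let $T_{ji}$ be the set of $i$th coordinates of the points of $Z_j$. Define
$$
\chi_j(x)=\prod_{i=2}^d\big(\Theta_{[1/4,3/8],T_{ji}}-\Theta_{[5/8,3/4],T_{ji}}\big)(x_i),\qquad
\psi^0(x)=\frac{\mathbf e_1}{2\ell}\sum_{j\text{ good}}\Theta'_{J_j,T_{j1}}(x_1)\,\chi_j(x).
$$
The field $\psi^0$ is smooth and supported in $[\frac14,\frac34]^d$, and $0\le\psi^0_1\le4$. Since $\chi_j=1$ when $x_2,\dots,x_d\in[\frac38,\frac58]$, we have $\int\psi_1^0\ge4^{-d}$.

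The only nonzero entries of $\operatorname{curl}\psi^0$ are $\pm\partial_i\psi_1^0$ with $i\ge2$. These derivatives fall only on the $\chi_j$, so $|\operatorname{curl}\psi^0|\lesssim1$.

Suppose that $x_1\in J_j$ with $j$ good, and that $|x-z|<1/(2\ell)$ for some $z\in Z$. Then $z\in Z_j$. If $|x-z|<1/(48\ell^2)$, Step 1 gives $\Theta'_{J_j,T_{j1}}(x_1)=0$. If $|x-z|<1/(192\ell)$, it gives $\nabla\chi_j(x)=0$. Hence
$$
\psi^0=0\ \text{ where }\delta_Z<\frac1{48\ell^2},\qquad\operatorname{curl}\psi^0=0\ \text{ where }\delta_Z<\frac1{192\ell}. \tag{A.1}
$$

**Step 3: smoothing at scale $\delta_Z$.** We average pullbacks with a variable radius. This is the device behind smoothed projections in finite element exterior calculus [4].

By [16, Chapter VI, Theorem 2], there is a Lipschitz function $\tilde\delta$, smooth off $Z$, with
$$
\delta_Z\lesssim\tilde\delta\le\delta_Z,\qquad|\nabla^j\tilde\delta|\lesssim\delta_Z^{1-j},
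$$
where the constants do not depend on $Z$. Fix $\varepsilon=\varepsilon(d)\le1/(16\sqrt d)$ with $\varepsilon|\nabla\tilde\delta|\le\frac12$. For $|y|\le1$ put $\Phi_y(x)=x+\varepsilon\tilde\delta(x)y$. This is a bi-Lipschitz bijection of $\mathbb R^d$, with Jacobian $1+\varepsilon y\cdot\nabla\tilde\delta\in[\frac12,\frac32]$.

Let $\eta\ge0$ be a mollifier of integral one supported in the unit ball. For $x\notin Z$ set
$$
\psi(x)=\int\eta(y)\,D\Phi_y(x)^T\psi^0(\Phi_y(x))\,dy .
$$
By the chain rule, in which the second derivatives of $\Phi_y$ cancel,
$$
\operatorname{curl}\psi(x)=\int\eta(y)\,D\Phi_y(x)^T(\operatorname{curl}\psi^0)(\Phi_y(x))\,D\Phi_y(x)\,dy .
$$

If $z=\Phi_y(x)\in[\frac14,\frac34]^d$, then $|x-z|\le\varepsilon(\sqrt d+|x-z|)$, so $|x-z|\le\frac18$. Thus $\psi$ is supported in $[\frac18,\frac78]^d$. Since $\delta_Z(\Phi_y(x))\le2\delta_Z(x)$, (A.1) holds for $\psi$ with both radii halved. In particular, $\psi$ extends smoothly by zero to $Z$.

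Substitute $z=\Phi_y(x)$ in the two integrals. Each becomes the integral of a bounded function of $z$ against a kernel supported in $|z-x|\le\varepsilon\tilde\delta(x)$. The kernel is $(\varepsilon\tilde\delta)^{-d}\eta(y)$ times a polynomial in $y$ and $\nabla\tilde\delta$, evaluated at $y=(z-x)/(\varepsilon\tilde\delta(x))$. Its $x$-derivatives of order $j$ are $O(\delta_Z^{-d-j})$. Therefore
$$
|\nabla^j\psi|+|\nabla^j\operatorname{curl}\psi|\lesssim\delta_Z^{-j}.
$$
Together with the vanishing near $Z$ and $\ell^2\asymp n$, this gives the stated derivative bounds.

Finally, $\psi^0$ has only a first component, and that component is nonnegative. Hence
$$
\int\psi_1=\iint\eta(y)\big(1+\varepsilon y_1\partial_1\tilde\delta(x)\big)\psi^0_1(\Phi_y(x))\,dx\,dy\ge\frac12\cdot\frac23\int\psi_1^0\ge\frac{4^{-d}}3.\qquad∎
$$

**Lemma A.2.** Let $d/p<t<r$ and $h>0$. Suppose that $F\in C^r(\mathbb R^d)$ satisfies $|F|\le1$ and $|\nabla^rF|\le(h+\delta_Z)^{-r}$. Then
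$$
|F|_{B^t_{pq}(\mathbb R^d)}\lesssim|Z|^{1/p}h^{d/p-t}.
$$

*Proof.* Use the derivative bound when $r|y|\le(h+\delta_Z(x))/2$, and the bound on $|F|$ otherwise. For $|y|\le\theta$ this gives
$$
|\Delta_y^rF(x)|\lesssim\max_{z\in Z}\ \min\Big\{1,\frac\theta{h+|x-z|}\Big\}^r .
$$
Since $r>d/p$, taking $L^p$ norms yields
$$
\theta^{-t}\omega_r(F,\theta)_p\lesssim|Z|^{1/p}\,\theta^{d/p-t}\min\{1,(\theta/h)^{r-d/p}\}.
$$
The right side is a positive power of $\theta$ for $\theta<h$ and a negative power for $\theta>h$. Its $L^q(d\theta/\theta)$ norm is therefore comparable to its value at $\theta=h$. ∎

**Proof of (4.2).** Take $N$ from (3.6), so that $1\le N\le m$ and $N^{\lambda-\mu}\le\Lambda$. Let $k\ge3$ be the smallest level for which $\Omega_0=[\frac38,\frac58]^d$ contains at least $2m/N$ cubes of $\mathcal D_k$. With $L=2^{-k}$ we have $L^{-d}\asymp m/N$.

At least half of these cubes have at most $N$ points of $\mathcal X$ in their interior. Let $\mathcal J$ be a nonempty family of such cubes, to be chosen below. In each of them, apply the rescaled Lemma A.1 with $n=N$ to those points, or to the center if there are none. Keep the amplitude unchanged, and let $f$ be the sum of the resulting fields. Then $f\in C_c^\infty(\Omega)$ vanishes near $\mathcal X$, and
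$$
\int f_1\gtrsim|\mathcal J|L^d. \tag{A.2}
$$

*The model norm.* Let $Z$ be the set of all points used, so that $|Z|\le|\mathcal J|N$. Apply Lemma A.2 to $f$ with $h=L/N$ and $t=s$, and to $L\operatorname{curl}f$ with $h=L/\sqrt N$ and $t=s-1$. This gives
$$
\|f\|_{B^s_{pq}(\mathbb R^d)}\lesssim|\mathcal J|^{1/p}L^{-\rho}N^\lambda,\qquad
\|\operatorname{curl}f\|_{B^{s-1}_{pq}(\mathbb R^d)}\lesssim|\mathcal J|^{1/p}L^{-\rho}N^\mu .
$$
The $L^p$ parts of these norms are $O(1)$ and $O(L^{-1})$, and they are absorbed because $\rho>1$.

Let $\mathcal K$ be the fundamental solution of $\Delta$. The identity $\Delta f_i=\partial_i\nabla\cdot f+\sum_j\partial_j(\operatorname{curl}f)_{ji}$ gives $f=f_0+\nabla\phi$, with
$$
\phi=\mathcal K*\nabla\cdot f,\qquad(f_0)_i=\sum_j\partial_j\mathcal K*(\operatorname{curl}f)_{ji}.
$$
Multiplying $\partial_j\mathcal K$ by a smooth cutoff equal to one on the ball of radius $\sqrt d$ does not change $f_0$ on $\Omega$. The Fourier transform of the truncated kernel is a smooth symbol of order $-1$. Convolution with it therefore maps $B^{s-1}_{pq}(\mathbb R^d)$ boundedly to $B^s_{pq}(\mathbb R^d)$ [17].

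Thus $\|f_0\|_{\mathcal B}\lesssim|\mathcal J|^{1/p}L^{-\rho}N^\mu$. Since $\nabla\phi=f-f_0$ and $\Lambda^{-1}N^\lambda\le N^\mu$, we obtain
$$
\|f\|_{(\Lambda)}\lesssim|\mathcal J|^{1/p}L^{-\rho}N^\mu. \tag{A.3}
$$

*The test field.* Let $y=x-x_0$, where $x_0$ is the center of a cube in $\mathcal J$. Let $\zeta\in C_c^\infty(\Omega)$ equal one on all cubes of $\mathcal J$, and put
$$
w=\big(\partial_2(y_2\zeta),\,-\partial_1(y_2\zeta),\,0,\dots,0\big)\in V .
$$
Then $w=\mathbf e_1$ on the support of $f$, and $|\nabla w|\lesssim|\nabla\zeta|+|y||\nabla^2\zeta|$. By (A.2) and (A.3),
$$
\frac{\|f\|_{V^*}}{\|f\|_{(\Lambda)}}\gtrsim\frac{|\mathcal J|^{1-1/p}L^{d+\rho}N^{-\mu}}{\|\nabla w\|_{L^2}}. \tag{A.4}
$$

**Case $p\ge\gamma$, $(d,p)\ne(2,1)$.** Take all available cubes, so that $|\mathcal J|\asymp L^{-d}$, and a fixed $\zeta$ equal to one on $\Omega_0$. The right side of (A.4) is $\gtrsim L^{\rho+d/p}N^{-\mu}$.

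**Case $p<\gamma$.** Take one cube and a cutoff at scale $L$. Then $\|\nabla w\|_{L^2}\lesssim L^{d/2-1}$, and the right side is $\gtrsim L^{\rho+d/\gamma}N^{-\mu}$.

**Case $(d,p)=(2,1)$.** Take one cube and
$$
\zeta=\chi\Big(\frac{\log(4|y|)}{\log(4L)}\Big),
$$
where $\chi$ is smooth, zero on $(-\infty,0]$ and one on $[1,\infty)$. Then $\nabla w$ is supported in $L\le|y|\le\frac14$, where it is $O\big(|y|^{-1}|\log4L|^{-1}\big)$. Hence
$$
\|\nabla w\|_{L^2}\lesssim|\log4L|^{-1/2}, \tag{A.5}
$$
and the right side of (A.4) is $\gtrsim\vartheta(m/N)L^{\rho+2}N^{-\mu}$.

In each case the bound is
$$
\vartheta(m/N)\,L^{d\alpha}N^{-\mu}\asymp\mathfrak R(m,\Lambda).
$$
Normalizing $f$ proves (4.2). ∎

## Appendix B. Proofs of Proposition 4.2 and Corollary 4.3

**Proof of Proposition 4.2.** Fix a nonzero field $f_*\in V\cap C_c^\infty(\Omega)$. Fix a smooth cutoff $\zeta$ that is supported in the open unit ball and equals one near the origin. Let $h\le1$ be at most half the smallest distance between points of $\mathcal X$, and put $\zeta_z(x)=\zeta((x-z)/h)$. Define
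$$
f_0=f_*-\sum_{z\in\mathcal X}\zeta_z\,(f_*-f_*(z)),\qquad\phi(x)=-\sum_{z\in\mathcal X}\zeta_z(x)\,f_*(z)\cdot(x-z).
$$
Near each $z\in\mathcal X$ we have $f_0=f_*(z)=-\nabla\phi$. So $f=f_0+\nabla\phi$ vanishes near $\mathcal X$. Since $|f_0-f_*|\lesssim h$, we also have $\|f\|_{V^*}=\|f_0\|_{V^*}\gtrsim1$ once $h$ is below a fixed constant.

The fields $h^{-1}(f_0-f_*)$ and $\nabla\phi$ are supported within distance $h$ of $\mathcal X$, and their derivatives of order $j$ are $O(h^{-j})$. With $m=|\mathcal X|$, Lemma A.2 gives
$$
\|f_0\|_{\mathcal B}\lesssim1+m^{1/p}h^{1-\rho},\qquad\|\nabla\phi\|_{\mathcal B}\lesssim m^{1/p}h^{-\rho}.
$$
For (i), take $h\asymp m^{-1/d}$. Then $\|f\|_{(\Lambda)}\lesssim m^{s/d}\max\{m^{-1/d},\Lambda^{-1}\}$, and (4.1) applies. For (ii) we have $\rho<1$, so we can choose $h$ with $m^{1/p}h^{1-\rho}\le1$ and then normalize $f$. ∎

**Proof of Corollary 4.3.** As in the proof of Theorem 4.1, it suffices to consider functions that vanish at the sample points. Put $\rho=s-2/p>0$, so that $\alpha=\rho/2+1$. The embedding $B^s_{pq}\subset B^{\rho+2}_{1q}$ and (5.4) give the upper bound.

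For the lower bound, choose a dyadic square in $\Omega_0$ of side $L\asymp m^{-1/2}$, with $L\le\frac18$, that has no sample point in its interior. Let $f$ be $\mathbf e_1$ times a fixed nonnegative smooth bump rescaled to this square. Then $\|f\|_{B^s_{pq}}\lesssim L^{-\rho}$. Testing against the field $w$ of (A.5) gives $\|f\|_{H^{-1}}\gtrsim L^2\sqrt{\log m}$. The quotient is $\gtrsim m^{-\alpha}\sqrt{\log m}$. ∎
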